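# Detecting Stubborn Agents under Unknown Nonexpansive Dynamics: Θ(log n) Topics at a Fixed Margin for Strongly Log-Concave Factor Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-rank methods locate the stubborn agents of an unknown influence network from the outcomes of repeated discussions. They require linear dynamics and at least as many topics as stubborn agents.**

**We remove both requirements for a class of random opinions. The update rules are unknown, common to all topics, and nonexpansive in the maximum norm. Stubborn opinions may be strongly correlated: they combine jointly strongly log-concave factors with $\ell_1$-bounded weights. Suppose that every stubborn opinion is at root-mean-square distance at least $\rho$ from every nonexpansive function of the other agents' opinions. We prove that $C(\rho)\log n$ independent topics then identify the stubborn set among $n$ agents with high probability, whatever its size and whatever the degrees of the network. The method tolerates adversarial errors of order $\rho$ in every observation. We also prove that the factor $\log n$ is necessary, and that $C(\rho)$ must grow exponentially in a power of $1/\rho$. Our upper bound on $C(\rho)$ is doubly exponential.**

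***Index Terms*—Social networks; Detection; Nonlinear identification; Sample complexity.**

## I. Introduction

A group of accounts that never revise their positions can steer an online discussion. Such accounts may be numerous and coordinated. An analyst who wants to find them often sees only the opinions expressed on a few topics, and knows neither who listens to whom nor how listeners react.

Raineri, Ravazzi, Como, and Fagnani [1] showed that stubborn agents can be detected without reconstructing the network. In the French–DeGroot model the matrix of final opinions has low rank, and they recover the stubborn agents as a distinguished basis of its columns. This requires at least one topic per stubborn agent, and any nonlinearity must be small enough to count as noise. Network reconstruction from steady states [2] also assumes linearity, and takes the stubborn set as known. The survey [3] describes identification from nonlinear opinion dynamics as largely open. Later work treats specific rules and other targets, such as communities [4] or edges [5].

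Related questions arise in matrix factorization and statistics. Separable factorization finds the columns that are far from the convex hull of the others [6]. Pure variables of linear factor models can be found from entrywise covariance estimates, with many more variables than samples [7]. Those estimates also make a logarithmic number of topics unsurprising when the dynamics are linear. Nonlinear identification results use additional structure, such as two proportional anchors per factor [8] or independent roots [9].

In this paper we assume only that the update rules do not amplify perturbations in the maximum norm. They need not be linear, monotone, smooth, or sparse. Our contribution has two parts.

First, we consider stubborn opinions that follow a strongly log-concave factor model with $\ell_1$-bounded loadings, and that have a fixed identifiability margin. We prove that $O(\log n)$ topics determine the stubborn set, and determine each regular agent's response to any fixed accuracy. Second, we prove that the logarithm is necessary, that our noise tolerance has the optimal order, and that polynomial dependence on the inverse margin is impossible.

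The proof shows that a regular agent is well predicted by a *nonexpansive* function of a bounded number of stubborn agents, however many influence it. Approximations by few variables go back to Friedgut [10], and the closest precedent is Austin's theorem for product measures [11] (see also [12]). Related results for dependent variables concern influences in discrete graphical models [13] and suprema of Gaussian processes [14].

Here the approximation must preserve the Lipschitz constant. If $x_v=(x_s+x_t)/2$, then also $x_s=2x_v-x_t$, and it is this constant that tells the follower from the source. Under a product measure, averaging out variables preserves the constant. Under correlation it need not, and we use a nonlinear variational argument instead.

## II. Stubborn agent detection under unknown dynamics

We write $|\cdot|$ for the Euclidean norm and $\|U\|=(\mathbb E|U|^2)^{1/2}$ for a random variable or vector $U$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{\max}$ is the largest absolute entry. A map is *nonexpansive* if it is 1-Lipschitz for $\|\cdot\|_\infty$. The set of nonexpansive functions $\mathbb R^{\mathcal J}\to\mathbb R$ is denoted by $\mathcal N_{\mathcal J}$, and consists of the constants if $\mathcal J$ is empty.

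A random vector is *strongly log-concave* (SLC) if it has a density $e^{-V}$ with $V(w)-|w|^2/2$ convex. The value $+\infty$ is allowed. Examples are nondegenerate Gaussian vectors with covariance at most $I$, also when conditioned on a convex set.

### A. Opinion dynamics model

The set $\mathcal V$ of $n$ agents is partitioned into stubborn agents $\mathcal S^*$ and regular agents $\mathcal R^*$. Opinions evolve by

$$
x_i(t+1)=\begin{cases}F_{i,t}(x(t)),& i\in\mathcal R^*,\\ x_i(t),& i\in\mathcal S^*,\end{cases}
\qquad F_{i,t}\in\mathcal N_{\mathcal V}. \tag{1}
$$

The rules are unknown and are the same for every topic. They include French–DeGroot averaging, signed averaging, weighted medians, trimmed means, and their compositions with saturations, under any fixed update schedule.

Let $z\in\mathbb R^{\mathcal S^*}$ collect the stubborn opinions. The recorded profile $x$ is the limit of (1), assumed to exist and not to depend on the initial regular opinions. Alternatively, $x$ may be the state at a fixed finite time, if regular agents start every discussion from the same opinions. In both cases, induction on $t$ gives

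$$
x_s=z_s\quad(s\in\mathcal S^*),\qquad x_v=f_v(z)\quad(v\in\mathcal R^*),\qquad f_v\in\mathcal N_{\mathcal S^*}. \tag{2}
$$

Conversely, every family (2) is produced by (1) in one step. The *response* $f_v$ plays the role of column $v$ of the influence matrix in [1].

### B. Detection and response estimation

**Assumption 1.** The law of $z$ is unknown and has one of the following forms:

- (a) $z=z_0+Aw$, where $z_0$ is deterministic, $w$ is SLC of any dimension, and each row of $A$ satisfies $\|A_s\|_1\le1$;
- (b) $z_s=\zeta_s(w_s)$, where $w$ is standard Gaussian and each $\zeta_s:\mathbb R\to\mathbb R$ is 1-Lipschitz.

Case (a) allows any number of overlapping coalitions, of any sizes, whose members share common factors. Case (b) includes independent uniform opinions on $[0,1]$. The bounds equal to one fix the unit of the opinion scale.

**Assumption 2.** There is a *margin* $\rho\in(0,1]$ such that

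$$
\|x_s-g(x_{\mathcal V\setminus\{s\}})\|\ge\rho\qquad\text{for all }s\in\mathcal S^*,\ g\in\mathcal N_{\mathcal V\setminus\{s\}}.
$$

This is a nonlinear counterpart of the separation condition in [6]. If the left side vanished for some $g$, the data would be compatible with $s$ following the rule $g$. Proposition 1 below gives a sufficient condition.

We observe $m$ topics through

$$
Y=X+\Xi\in\mathbb R^{m\times\mathcal V},
$$

where the rows of $X$ are independent copies of $x$ and $\Xi$ is noise. For $v\notin\mathcal J$ and $g\in\mathcal N_{\mathcal J}$, define the residual

$$
r(v,\mathcal J,g)=\Big(\frac1m\sum_{\ell=1}^m\big(Y_{\ell v}-g(Y_{\ell\mathcal J})\big)^2\Big)^{1/2}.
$$

Fix a tolerance $\varepsilon$ and an integer $q$. We say that $(\mathcal J,g)$ *explains* $v$ if $v\notin\mathcal J$, $|\mathcal J|\le q$, $g\in\mathcal N_{\mathcal J}$, and $r(v,\mathcal J,g)\le\varepsilon$.

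**Problem 1 (Detection and estimation).** Find a smallest set $\mathcal S\subseteq\mathcal V$ such that each $v\notin\mathcal S$ is explained by some $(\mathcal J,g)$ with $\mathcal J\subseteq\mathcal S$.

The bound on $|\mathcal J|$ prevents overfitting. A few profiles with many coordinates are typically far apart in the maximum norm, and a nonexpansive function can then interpolate unrelated values.

## III. Theoretical analysis

We first relate the margin to the network. It suffices that each stubborn opinion has a private component and that no regular agent fully follows a single stubborn agent.

**Proposition 1.** Suppose that $\mathbb E\operatorname{Var}(z_s\mid z_{\mathcal S^*\setminus\{s\}})\ge\sigma_0^2$ for all $s\in\mathcal S^*$, and that each $f_v$ is $(1-\delta)$-Lipschitz in each single coordinate, with $\sigma_0,\delta\in(0,1]$. Then Assumption 2 holds with $\rho=\delta\sigma_0$.

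*Proof:* Fix $g$ and all stubborn opinions except $z_s$. The map $z_s\mapsto g(x_{\mathcal V\setminus\{s\}})$ is $(1-\delta)$-Lipschitz. Hence $h(z_s)=z_s-g(x_{\mathcal V\setminus\{s\}})$ satisfies $|h(y)-h(y')|\ge\delta|y-y'|$. A variance is half the mean squared difference of two independent copies. So the conditional variance of $h$ is at least $\delta^2$ times that of $z_s$. Taking expectations proves the claim. ∎

The next result is the main step. Its bound depends neither on the number of stubborn agents nor on the number of factors.

**Proposition 2.** There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and put

$$
q=\lceil\exp(C\varepsilon^{-6})\rceil. \tag{3}
$$

For every $f\in\mathcal N_{\mathcal S^*}$ there are $\mathcal J\subseteq\mathcal S^*$ and $g\in\mathcal N_{\mathcal J}$ with $|\mathcal J|\le q$ and $\|f(z)-g(z_{\mathcal J})\|\le\varepsilon/2$.

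*Proof:* See Appendices A and B. ∎

**Theorem 1.** Consider the model (2) under Assumptions 1 and 2. Let $0<\varepsilon\le\rho/2$ and $\beta\in(0,1)$, and take $q$ as in (3). There is a number $m_0(\varepsilon)\le\exp\exp(C'\varepsilon^{-6})$, with $C'$ absolute, such that if

$$
m\ \ge\ m_0(\varepsilon)+\frac{512}{\varepsilon^2}\Big((q+1)\log n+\log\frac1\beta\Big), \tag{4}
$$

then, with probability at least $1-\beta$, the following hold simultaneously for all $\Xi$ with $\|\Xi\|_{\max}\le\varepsilon/8$.

1. An agent is stubborn if and only if no pair $(\mathcal J,g)$ explains it.
2. The set $\mathcal S^*$ is the unique solution of Problem 1.
3. If $(\mathcal J,g)$ explains $v$ and $\mathcal J\subseteq\mathcal S^*$, then $\|g(z_{\mathcal J})-f_v(z)\|\le3\varepsilon/2$, the norm being taken over a new topic.

*Proof:* See Appendix C. ∎

Statement 1 gives an algorithm. For fixed $v$ and $\mathcal J$, the least squared residual is the value of the convex quadratic program

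$$
\min_{y\in\mathbb R^m}\ \frac1m\sum_\ell(Y_{\ell v}-y_\ell)^2
\quad\text{s.t.}\quad y_\ell-y_{\ell'}\le\|Y_{\ell\mathcal J}-Y_{\ell'\mathcal J}\|_\infty\quad\text{for all }\ell,\ell'.
$$

Indeed, a feasible $y$ extends to the nonexpansive function $\min_\ell(y_\ell+\|\cdot-Y_{\ell\mathcal J}\|_\infty)$. At most $n^{q+1}$ programs are needed, which is polynomial in $n$ for fixed $\varepsilon$. The only information used about the model is a lower bound on $\rho$.

The number of stubborn agents does not appear in (4). In particular, the full-rank condition of [1] is not needed for detection under our assumptions, since $m$ can be exponentially smaller than $|\mathcal S^*|$.

Gaussian noise need not be small.

**Corollary 1.** Consider (2) under Assumptions 1 and 2. Let $\Xi$ be independent of $X$, with independent $N(0,\sigma^2)$ entries and $\sigma$ known. There is an estimator that returns $\mathcal S^*$ with probability at least $1-\beta$ whenever $m\ge C(\rho,\sigma)\log(2n/\beta)$.

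*Proof:* See Appendix C. ∎

**Example 1 (Distorted links).** Let $P$ be the weight matrix of a French–DeGroot network in which every regular agent has a path to a stubborn one. Let $\Gamma^*$ be its influence matrix, and suppose, as in [1], that each column has two entries at least $\delta$. Now insert an arbitrary 1-Lipschitz function on each link:

$$
F_i(x)=\sum\nolimits_jP_{ij}\,\phi_{ij}(x_j).
$$

The difference $y$ of two trajectories satisfies $|y_i(t+1)|\le\sum_jP_{ij}|y_j(t)|$ for regular $i$. Hence the dynamics converge, and $f_v$ has Lipschitz constant at most $\Gamma^*_{sv}\le1-\delta$ in $z_s$.

Let the stubborn agents form arbitrary coalitions $c(s)$, with $z_s=\frac34 w'_{c(s)}+\frac14w''_s$ and independent standard Gaussian factors. Members of a coalition then have correlation $0.9$. Proposition 1 gives $\rho=\delta/4$, whatever the size of the network.

**Example 2 (State-dependent weights).** Let $F_i(x)=x_i+\sum_jP_{ij}\phi_{ij}(x_j-x_i)$, where all difference quotients of $\phi_{ij}$ lie in $[\kappa,1]$ and $\kappa>0$. Make the stubborn agents absorbing for $P$. Suppose that, for every $s$, the walk from any regular agent reaches $\mathcal S^*\setminus\{s\}$ within $L$ steps with probability at least $p_0>0$. Differences of trajectories evolve by stochastic matrices that dominate $\kappa P$ entrywise. Multiplying $L$ of them shows that the dynamics converge and that Proposition 1 applies with $\delta=\kappa^Lp_0$.

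## IV. Limits of detection

Call an estimator *reliable* for $(n,\rho)$ if it returns $\mathcal S^*$ with probability at least $2/3$ in every model (2) on $n$ agents that satisfies Assumptions 1 and 2 with margin $\rho$.

**Theorem 2.** Let $n\ge3$ and $\rho\le0.3$.

1. Even without noise, a reliable estimator needs $m>\log_2\lfloor n/3\rfloor-1$.
2. Even without noise, it needs $m\ge\frac12e^{d/25}$, where $d=\min\{n-1,\lfloor1/(6\sqrt\rho)\rfloor\}$.
3. For no $m$ is there an estimator that is reliable against all noise with $\|\Xi\|_{\max}\le\sqrt3\rho$.

*Proof:* See Appendix D. ∎

Thus, for every fixed $\rho\le0.3$, the optimal number of topics in this class is $\Theta(\log n)$. Taking $\varepsilon=\rho/2$ in Theorem 1 shows that the largest tolerable entrywise noise has order $\rho$.

## V. Concluding remarks

For the opinion laws of Assumption 1 and a fixed margin, nonexpansiveness alone allows stubborn agents to be detected from logarithmically many discussions.

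The result determines the growth in $n$, but it does not give a practical procedure. The constants are very large, and we report no simulations. A gap remains between the exponential lower bound in Theorem 2 and the doubly exponential term in (4).

The analysis does not cover binary opinions, bounded-confidence rules, or rules that change with the topic. It also leaves open Gaussian opinions with bounded variances and an unrestricted covariance matrix.

## Appendix

We use the following standard facts about an SLC vector $w$ [15], [16].

- It satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(h^2)\le2\mathbb E|\nabla h|^2$, where $\operatorname{Ent}(h^2)=\mathbb E[h^2\log(h^2/\mathbb Eh^2)]$.
- If $h$ is 1-Lipschitz for $|\cdot|$, then $\mathbb P(h(w)\ge\mathbb Eh(w)+t)\le e^{-t^2/2}$ for $t\ge0$.
- Independent SLC vectors are jointly SLC.
- If $G$ is an independent standard Gaussian vector and $\tau>0$, then $(w+\tau G)/\sqrt{1+\tau^2}$ is SLC, with a smooth positive density.

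### A. Approximation with a constrained gradient

In this subsection, expectations refer to a density $e^{-V}$ on $\mathbb R^d$ with $V$ smooth and $\nabla^2V\succeq I$. Let $H^1$ be the Sobolev space with norm $\|h\|_{H^1}^2=\|h\|^2+\|\nabla h\|^2$. For a square-integrable vector field $c$, put

$$
\|c\|_{-1}^2=\sum_{i=1}^d\ \sup\big\{(\mathbb E[c_ih])^2:\ \|h\|_{H^1}\le1\big\}.
$$

The first lemma is the logarithmic gain that underlies Talagrand's influence inequality [17].

**Lemma 1.** If $|c_i|\le1$ and $\mathbb E|c_i|\le\eta<1$ for all $i$, and $\sum_i\mathbb E|c_i|\le1$, then $\|c\|_{-1}^2\le2/\log(1/\eta)$.

*Proof:* Let $t=\log(1/\eta)$. By convexity, $\mathbb Ee^{t|c_i|}\le1+(e^t-1)\eta\le2$. The entropy inequality and the logarithmic Sobolev inequality give

$$
t\,\mathbb E[|c_i|h^2]\le\operatorname{Ent}(h^2)+\mathbb E[h^2]\log\mathbb Ee^{t|c_i|}\le2\|h\|_{H^1}^2.
$$

Now use $(\mathbb E[c_ih])^2\le\mathbb E|c_i|\cdot\mathbb E[|c_i|h^2]$ and sum over $i$. ∎

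The next proof combines Bochner's identity with dual Sobolev norms, as in Barthe and Klartag [18, Prop. 10]. It applies the identity to a nonlinear equation, as is done in Finsler geometry [19]. Step 3 is an analogue of Ferreira Pinto's directed Poincaré inequality [20], which concerns monotone functions on the cube.

**Lemma 2.** Let $K$ be a compact convex subset of the Euclidean unit ball, with $0\in K$. Let $\varphi\in H^1$ satisfy $\nabla\varphi=a+b+c$, where the three fields are square-integrable, $a\in K$ a.e., and $\|c\|_{-1}\le\theta^2$ for some $\theta\in(0,1]$. Then there is $h\in H^1$ with $\nabla h\in K$ a.e. and

$$
\|\varphi-h\|\le\sqrt2\,\|b\|+3\theta.
$$

*Proof:* Let $\operatorname{pr}_K$ be the nearest-point projection onto $K$, and put $e(y)=y-\operatorname{pr}_K(y)$. For $\alpha,\lambda>0$ define

$$
\Phi(y)=\frac\alpha2|y|^2+\frac\lambda2|e(y)|^2,\qquad\text{so that}\qquad\nabla\Phi(y)=\alpha y+\lambda e(y).
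$$

Both $\Phi-\frac\alpha2|\cdot|^2$ and $\frac{\alpha+\lambda}2|\cdot|^2-\Phi$ are convex. The functional $\frac12\|\psi-\varphi\|^2+\mathbb E\Phi(\nabla\psi)$ is continuous, convex, and coercive on $H^1$, so it has a minimizer $\psi$. Put

$$
u=\nabla\Phi(\nabla\psi),\qquad\Delta=\|\varphi-\psi\|,\qquad\omega=\frac{\alpha}{\alpha+\lambda}.
$$

The field $u$ is square-integrable, and the Euler–Lagrange equation is

$$
\mathbb E[u\cdot\nabla h]=\mathbb E[(\varphi-\psi)h]\qquad(h\in H^1). \tag{5}
$$

Thus $\nabla^*u=\varphi-\psi$ in distributions, where $\nabla^*u=-\operatorname{div}u+\nabla V\cdot u$.

*Step 1: regularity of $u$.* The map $\nabla\Phi$ is Lipschitz and strongly monotone, and $\operatorname{div}\nabla\Phi(\nabla\psi)\in L^2_{\rm loc}$. These properties imply $\psi\in H^2_{\rm loc}$, by the difference-quotient argument of [21, §8.3.1].

It follows that $\nabla u=M\nabla^2\psi$ for a measurable symmetric matrix field with $\alpha I\preceq M\preceq(\alpha+\lambda)I$. To see this, apply the chain rule to mollifications $\Phi_j$ of $\Phi$ and take a weak-$*$ limit of $\nabla^2\Phi_j(\nabla\psi)$. The matrix $B=M^{1/2}\nabla^2\psi\,M^{1/2}$ is symmetric and $\nabla u=M^{1/2}BM^{-1/2}$. Therefore

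$$
\operatorname{tr}\big((\nabla u)^2\big)=\|B\|_F^2\ge\omega\|\nabla u\|_F^2. \tag{6}
$$

For compactly supported vector fields $U$ with components in $H^1$, two integrations by parts and approximation give Bochner's identity

$$
\mathbb E(\nabla^*U)^2=\mathbb E\big[U^\top\nabla^2V\,U+\operatorname{tr}\big((\nabla U)^2\big)\big].
$$

Take $U=\chi u$, where $\chi$ is a smooth compactly supported cutoff with $0\le\chi\le1$ and $|\nabla\chi|\le\tau<\omega$. Then $\|\nabla^*U\|\le\Delta+\tau\|u\|$. Since $\nabla U=\chi\nabla u+u\nabla\chi^\top$, inequality (6) yields

$$
\operatorname{tr}\big((\nabla U)^2\big)\ge\omega\chi^2\|\nabla u\|_F^2-2\tau\chi\|\nabla u\|_F|u|\ge(\omega-\tau)\chi^2\|\nabla u\|_F^2-\tau|u|^2.
$$

Let $\chi\to1$ and $\tau\to0$. By Fatou's lemma, $\|u\|^2+\omega\mathbb E\|\nabla u\|_F^2\le\Delta^2$. In particular,

$$
\|u\|\le\Delta,\qquad\sum\nolimits_i\|u_i\|_{H^1}^2\le\Delta^2/\omega. \tag{7}
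$$

*Step 2: an energy estimate.* For $a\in K$ and any $y$, we have $y\cdot(a-y)\le1/4$. The defining property of the projection gives

$$
e(y)\cdot(a-y)=e(y)\cdot(a-\operatorname{pr}_K(y))-|e(y)|^2\le-|e(y)|^2.
$$

Taking $h=\varphi-\psi$ in (5) gives $\Delta^2=\mathbb E[u\cdot(a-\nabla\psi)]+\mathbb E[u\cdot b]+\mathbb E[u\cdot c]$. Together with (7), this proves

$$
\Delta^2+\lambda\|e(\nabla\psi)\|^2\le\frac\alpha4+\Delta\big(\|b\|+\omega^{-1/2}\|c\|_{-1}\big). \tag{8}
$$

*Step 3: making the constraint exact.* We claim that for every $\varphi_1\in H^1$ there is $h\in H^1$ with

$$
\nabla h\in K\ \text{a.e.},\qquad\|\varphi_1-h\|\le\|e(\nabla\varphi_1)\|. \tag{9}
$$

Apply (8) to $\varphi_1$, with $a=\operatorname{pr}_K(\nabla\varphi_1)$, $b=e(\nabla\varphi_1)$, $c=0$, and $\alpha=1/\lambda$. Then $\Delta\le\|b\|+\sqrt\alpha/2$, and $\|e(\nabla\psi)\|\to0$ as $\lambda\to\infty$. Since $|\nabla\psi|\le1+|e(\nabla\psi)|$, the minimizers stay bounded in $H^1$. Any weak limit $h$ satisfies (9), because continuous convex functionals are weakly lower semicontinuous.

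*Step 4: conclusion.* Apply (8) to the given $\varphi$, with $\lambda=1$ and $\alpha=\theta^2$. Then $\omega^{-1/2}\le\sqrt2/\theta$. The number $\Delta_1=(\Delta^2+\|e(\nabla\psi)\|^2)^{1/2}$ satisfies

$$
\Delta_1^2\le\theta^2/4+\Delta_1(\|b\|+\sqrt2\,\theta),
$$

so $\Delta_1\le\|b\|+(\sqrt2+\frac12)\theta$. Now apply (9) to $\varphi_1=\psi$. The resulting $h$ satisfies

$$
\|\varphi-h\|\le\Delta+\|e(\nabla\psi)\|\le\sqrt2\,\Delta_1\le\sqrt2\,\|b\|+3\theta.\qquad∎
$$

### B. Proof of Proposition 2

We use Maurey's lemma [22, Thm. 0.0.2]. A point in the convex hull of vectors of norm at most one lies within $N^{-1/2}$ of an average of $N$ of them, with repetitions allowed. In particular, the unit $\ell_1$-ball of $\mathbb R^k$ is covered by $(2k+1)^N$ Euclidean balls of radius $N^{-1/2}$.

Set

$$
\theta=\varepsilon/18,\qquad\eta=\exp(-8\theta^{-4}),\qquad N=\lceil648/\varepsilon^2\rceil.
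$$

Consider case (a). Suppose first that $f$ is smooth and that $w$ has a smooth positive density. For $\varphi(w)=f(z_0+Aw)$ we have

$$
\nabla\varphi=\sum\nolimits_s\partial_sf\,A_s,\qquad\sum\nolimits_s|\partial_sf|\le1.
$$

Put $\gamma_s=\mathbb E|\partial_sf(z)|$ and discard the indices with $\gamma_s=0$. For each factor $i$, put $\bar\gamma_i=\sum_s\gamma_s|A_{si}|$. These numbers sum to at most one, so $\mathcal I=\{i:\bar\gamma_i>\eta\}$ has at most $1/\eta$ elements. Let $\Pi$ be the coordinate projection onto $\mathcal I$.

*Choice of $\mathcal J$.* Partition the indices $s$ into at most $(2/\eta+1)^N$ cells, so that within each cell the vectors $\Pi A_s$ lie in one ball of radius $N^{-1/2}$. For a cell $\mathcal C$, define

$$
\bar A_{\mathcal C}=\frac{\sum_{s\in\mathcal C}\gamma_sA_s}{\sum_{s\in\mathcal C}\gamma_s}.
$$

By Maurey's lemma, some average $\tilde A_{\mathcal C}$ of $N$ rows indexed by $\mathcal C$ lies within $N^{-1/2}$ of $\bar A_{\mathcal C}$. Let $\mathcal J$ consist of all indices used in these averages. Then

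$$
|\mathcal J|\le N(2/\eta+1)^N\le\exp(C\varepsilon^{-6}).
$$

Let $K=\{\sum_{s\in\mathcal J}t_sA_s:\|t\|_1\le1\}$. This set lies in the Euclidean unit ball.

*Decomposition of the gradient.* Write $\mathcal C(s)$ for the cell of $s$. Then $\nabla\varphi=a+b+c$, where

$$
\begin{aligned}
a&=\sum\nolimits_s\partial_sf\;\tilde A_{\mathcal C(s)},\\
b&=\sum\nolimits_s\partial_sf\,\big[\bar A_{\mathcal C(s)}-\tilde A_{\mathcal C(s)}+\Pi(A_s-\bar A_{\mathcal C(s)})\big],\\
c&=\sum\nolimits_s\partial_sf\,(I-\Pi)(A_s-\bar A_{\mathcal C(s)}).
\end{aligned}
$$

Pointwise, $a\in K$, $|b|\le3N^{-1/2}$, and $|c_i|\le2$. Also $c_i=0$ for $i\in\mathcal I$, while for $i\notin\mathcal I$,

$$
\mathbb E|c_i|\le\sum\nolimits_s\gamma_s\big(|A_{si}|+|\bar A_{\mathcal C(s),i}|\big)\le2\bar\gamma_i\le2\eta.
$$

Lemma 1, applied to $c/2$, gives $\|c\|_{-1}^2\le8/\log(1/\eta)=\theta^4$. Lemma 2 then provides $h$ with $\nabla h\in K$ a.e. and

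$$
\|\varphi-h\|\le3\sqrt{2/N}+3\theta\le\varepsilon/3.
$$

The density is positive, so $\nabla h\in K$ Lebesgue-a.e. Hence $h$ has a Lipschitz version with

$$
|h(w)-h(w')|\le\max_{y\in K}y\cdot(w-w')=\|z_{\mathcal J}-z'_{\mathcal J}\|_\infty.
$$

So $h=g(z_{\mathcal J})$ for a function $g$ that is nonexpansive on the range of $z_{\mathcal J}$. McShane's formula $\inf_{y}(g(y)+\|\cdot-y\|_\infty)$ extends it to an element of $\mathcal N_{\mathcal J}$.

*Removing smoothness.* In general, apply the above to a mollification $f_\tau$ of $f$, which is again nonexpansive, and to $w_\tau=(w+\tau G)/\sqrt{1+\tau^2}$. The resulting $g$ depends on $\tau$ but is always nonexpansive. Therefore

$$
\|f(z)-g(z_{\mathcal J})\|\le\varepsilon/3+\sup|f-f_\tau|+2\|w-w_\tau\|,
$$

which is at most $\varepsilon/2$ for small $\tau$.

*Case (b).* Here $f(z)$ is a nonexpansive function of $w$. By case (a) with $A=I$, it is within $\varepsilon/2$ of a function of $w_{\mathcal J}$, with $|\mathcal J|\le q$. The conditional expectation $\mathbb E[f(z)\mid w_{\mathcal J}]$ is at least as close. By independence it equals $g(z_{\mathcal J})$, where $g(y)=\mathbb Ef(y,z_{\mathcal S^*\setminus\mathcal J})$ is nonexpansive. ∎

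### C. Proofs of Theorem 1 and Corollary 1

Let $W_2$ be the quadratic Wasserstein distance with ground metric $\|\cdot\|_\infty$. For $\mathcal B\subseteq\mathcal V$, let $\nu_{\mathcal B}$ be the law of $x_{\mathcal B}$, and let $\hat\nu_{\mathcal B}$ be the empirical law of $m$ independent copies.

**Lemma 3.** Let $x\in\mathbb R^{\mathcal V}$ be the image of an SLC vector under a map that is 1-Lipschitz from $|\cdot|$ to $\|\cdot\|_\infty$. Let $p\ge1$ be an integer and $\tau\in(0,1)$. If

$$
m\ge\big(2^{11}\sqrt p/\tau^2\big)^{p+4}+8\tau^{-2}\big(p\log n+\log(1/\beta)\big),
$$

then, with probability at least $1-\beta$, we have $W_2(\hat\nu_{\mathcal B},\nu_{\mathcal B})\le\tau$ for all $\mathcal B$ with $1\le|\mathcal B|\le p$.

*Proof:* We may center $x$. Concentration gives $\mathbb Ex_i^4\le16$. Fix $\mathcal B$ and clip each coordinate to $[-T,T]$, where $T=64\sqrt p/\tau$. The mean square of the largest clipping error is at most $16p/T^2=(\tau/16)^2$. Next, round each coordinate to a grid in $[-T,T]$, with error at most $\tau/16$. The resulting vector takes at most $L=(2^{11}\sqrt p/\tau^2)^p$ values.

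This quantization moves $\nu_{\mathcal B}$ by at most $\tau/8$ in $W_2$, and moves $\hat\nu_{\mathcal B}$ by at most $\tau/8$ in expectation. The two quantized laws have expected total variation distance at most $\sqrt{L/m}$. Hence

$$
\mathbb EW_2(\hat\nu_{\mathcal B},\nu_{\mathcal B})\le\tau/4+2T(L/m)^{1/4}\le\tau/2.
$$

As a function of the $m$ underlying SLC vectors, $W_2(\hat\nu_{\mathcal B},\nu_{\mathcal B})$ is $m^{-1/2}$-Lipschitz. So it exceeds $\tau$ with probability at most $e^{-m\tau^2/8}$. A union bound over at most $n^p$ sets completes the proof. ∎

*Proof of Theorem 1:* By (2) and Assumption 1, Lemma 3 applies to $x$. Take $p=q+1$ and $\tau=\varepsilon/8$. This gives condition (4), with $m_0(\varepsilon)$ of the stated size.

Work on the event of the lemma. The noise moves each empirical law by at most $\varepsilon/8$. So the empirical law of the columns $\mathcal B$ of $Y$ is within $\varepsilon/4$ of $\nu_{\mathcal B}$.

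The function $y\mapsto y_v-g(y_{\mathcal J})$ is 2-Lipschitz. By Minkowski's inequality, its $L^2$ norms under two laws differ by at most twice their $W_2$ distance. Consequently,

$$
\Big|\,r(v,\mathcal J,g)-\|x_v-g(x_{\mathcal J})\|\,\Big|\le\varepsilon/2 \tag{10}
$$

for all $v\notin\mathcal J$, $|\mathcal J|\le q$, and $g\in\mathcal N_{\mathcal J}$.

If $v$ is regular, Proposition 2 and (10) give a pair that explains $v$, with $\mathcal J\subseteq\mathcal S^*$. If $v$ is stubborn, Assumption 2 and (10) show that every residual is at least $\rho-\varepsilon/2>\varepsilon$. This proves statement 1.

The same two facts show that $\mathcal S^*$ is feasible for Problem 1 and is contained in every feasible set. This proves statement 2. Statement 3 follows from (10). ∎

*Proof of Corollary 1:* Put $\varepsilon=\rho/2$ and take $q$ from (3). In each dimension at most $q+1$, let $\gamma$ be the law $N(0,\sigma^2I)$. Let $\mathcal M$ be the set of laws whose coordinates have centered fourth moments at most 16. We claim that there is $\tau=\tau(\rho,\sigma)\in(0,1)$ such that

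$$
\nu,\nu'\in\mathcal M,\quad W_2(\nu*\gamma,\nu'*\gamma)\le2\tau\quad\Longrightarrow\quad W_2(\nu,\nu')\le\varepsilon/4.
$$

Otherwise, in some fixed dimension, there are violating pairs $(\nu_j,\nu'_j)$ with $\tau\to0$. Translate each pair so that $\nu_j$ is centered. The means of $\nu'_j$ then tend to zero, and the moment bound gives subsequences that converge in $W_2$. The two limits are distinct but have the same convolution with $\gamma$. This is impossible, because the Fourier transform of $\gamma$ has no zeros.

Lemma 3 applies to the rows of $Y/\sqrt{1+\sigma^2}$. So, for $m\ge C(\rho,\sigma)\log(2n/\beta)$ and with probability at least $1-\beta$, the empirical law of the columns $\mathcal B$ of $Y$ is within $\tau$ of $\nu_{\mathcal B}*\gamma$ whenever $|\mathcal B|\le q+1$.

Choose any $\tilde\nu_{\mathcal B}\in\mathcal M$ whose convolution with $\gamma$ is within $\tau$ of that empirical law. Such a choice exists because $\nu_{\mathcal B}\in\mathcal M$. By the claim, $W_2(\tilde\nu_{\mathcal B},\nu_{\mathcal B})\le\varepsilon/4$. Residuals computed under $\tilde\nu_{\mathcal J\cup\{v\}}$ therefore satisfy (10), and the test of Theorem 1 returns $\mathcal S^*$. ∎

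### D. Proof of Theorem 2

*Statement 1.* Form $k=\lfloor n/3\rfloor$ triples, and make any remaining agents stubborn. In each triple the third agent is stubborn, and a fair coin selects one of the first two to be stubborn as well. The other agent adopts the larger of the two stubborn opinions in its triple. All stubborn opinions are independent standard Gaussians.

Let $s,t$ be the stubborn agents of a triple, in either order. On the event $z_s<0<z_t$, no other opinion depends on $z_s$. Hence the squared margin is at least $\frac14(1-2/\pi)>0.09$, and Assumption 2 holds.

With probability $2^{-m}$, the selected agent exceeds the third agent on every topic. The first two columns of the triple then coincide, and the data do not depend on the coin. The triples are independent, so any estimator succeeds with probability at most $(1-2^{-m-1})^k$. This is at most $1/e$ when $2^{m+1}\le k$.

*Statement 2.* We may assume $d\ge1$, so that $\rho\le1/36$. Fix agents $1,\dots,d$ and one further agent $v$. All agents other than $v$ are stubborn, with independent standard Gaussian opinions. In the null model, $v$ is also stubborn, with an independent $N(0,\rho^2)$ opinion. This model has margin $\rho$.

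For the alternative, let $u(y)=(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ is $y$ clipped to $[-\pi/4,\pi/4]$. Draw a standard Gaussian tensor $G\in(\mathbb R^2)^{\otimes d}$ once, and make $v$ regular with response

$$
f_G(z)=\rho\,\langle G,\ u(z_1)\otimes\cdots\otimes u(z_d)\rangle.
$$

Let $\Lambda$ be the supremum of $\langle G,y_1\otimes\cdots\otimes y_d\rangle$ over unit vectors $y_i\in\mathbb R^2$. Changing one coordinate at a time shows that $f_G$ is $\rho d\Lambda$-Lipschitz for $\|\cdot\|_\infty$.

For unit vectors,

$$
\Big|\bigotimes\nolimits_iy_i-\bigotimes\nolimits_iy'_i\Big|^2=2-2\prod\nolimits_i\langle y_i,y_i'\rangle\le\sum\nolimits_i|y_i-y'_i|^2.
$$

The Sudakov–Fernique inequality [22, Thm. 7.2.11] says that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. Comparing with $\sum_i\langle G_i,y_i\rangle$, for independent standard Gaussian $G_i\in\mathbb R^2$, gives $\mathbb E\Lambda\le\sqrt2\,d$.

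By Markov's inequality, $f_G$ is $\frac12$-Lipschitz except with probability at most $2\sqrt2\rho d^2<1/12$. When it is, Proposition 1 shows that the model has margin at least $1/2$. A reliable estimator thus labels $v$ stubborn with probability at least $2/3$ under the null model, and at most $1/3+1/12$ under the random alternative. The two laws of the data must therefore be at total variation distance at least $1/4$.

The unit tensors $\bigotimes_iu(z_i)$ of two topics are orthogonal whenever some coordinate is above $\pi/4$ in one topic and below $-\pi/4$ in the other. Each coordinate has this property with probability greater than $0.09$. So all $m$ tensors are orthonormal except with probability at most $m^2(0.91)^d$.

Conditionally on any such stubborn opinions, the $m$ values of $f_G$ are independent $N(0,\rho^2)$ variables, exactly as in the null model. Hence $m^2(0.91)^d\ge1/4$, which gives $m\ge\frac12e^{d/25}$.

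*Statement 3.* Let all agents be stubborn and independent. Give $v$ a uniform opinion on $[-\sqrt3\rho,\sqrt3\rho]$, and give the others standard Gaussian opinions. Assumption 1(b) holds, and the margin is $\rho$. Noise of size $\sqrt3\rho$ can set column $v$ to zero. The data then have the same law as noise-free data from the admissible model in which $v$ is regular and $f_v\equiv0$. ∎
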